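# Lifted Directional Regression: Estimating Most Central Spaces Under Moment and Entropy Bounds

Claude

*Autonomous unpublished manuscript*

Directional regression (DR) is unbiased when the predictor has a linear conditional mean and a constant conditional variance. We introduce lifted DR, which is computed by convex programming and needs neither condition. We assume that linear combinations of the predictor have bounded moments of some order above four, and that its entropy per coordinate is bounded below. The number of indices is fixed, the dimension $p$ grows, and the coefficient matrix is Gaussian, so the conclusions concern most subspaces. For every link, the lifted DR matrix concentrates on the index space whenever $n/p\to\infty$, and it is exhaustive under a normal-theory coverage condition. No estimator based on a fixed number of slices is consistent with a smaller order of $n$. A version of degree $K$ is exhaustive for any fixed link without redundant indices. Here $K$ depends on the link, and we require moments of an order above $2K$ and $n/(p^K\log p)\to\infty$. Ordinary DR can be inconsistent under the same assumptions.

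KEY WORDS: Constant variance condition; Exhaustive estimation; Hermite expansion; Linearity condition; Nuclear norm.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations $\beta^TX$ that carry all its information about a response $Y$, in the sense that $Y\perp\!\!\!\perp X\mid\beta^TX$. The smallest possible column space of $\beta$ is the central space (Cook 1998).

Directional regression (DR; Li and Wang 2007) estimates this space from the first two moments of $X$ given $Y$. Its main theorem places the DR directions in the central space under two conditions on every $v^TX$ uncorrelated with $\beta^TX$: (a) its mean given $\beta^TX$ is linear, and (b) its variance given $\beta^TX$ is constant. A further nondegeneracy condition makes DR exhaustive.

Earlier work has dealt with (a) and (b) in three ways. For fixed $p$, they can be relaxed or removed by modeling or smoothing conditional moments (Xia 2007; Dong and Li 2010; Ma and Zhu 2012). For large $p$, they can be shown to hold approximately for most $\beta$. Hall and Li (1993) did this for (a), and Leeb (2013) and Steinberger and Leeb (2018) did it for (b). The latter results require certain moments of the Gram matrix of independent copies of $X$ to be close to their normal values. Luo (2018) treated elliptical predictors. Finally, efficient high-dimensional estimators are available when $X$ is normal (Damian, Lee, and Bruna 2025; Krzakala, Mergny, and Piccolo 2026), is spherical (Latourelle-Vigeant and Misiakiewicz 2026), or has a known density (Yang, Balasubramanian, and Liu 2017).

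In this article we allow (a) and (b) to fail by a margin that does not vanish as $p$ grows. This already happens for a mixture of two normal distributions, where DR can miss a direction entirely. We introduce *lifted directional regression*, which obtains the ingredients of the DR matrix from penalized polynomial fits among observations of nearly equal length. The distribution of $X$ is unknown and is restricted only by a moment bound and an entropy bound.

With a fixed number of indices and a normal-theory coverage condition, lifted DR is consistent for most $\beta$ as soon as $p\to\infty$ and $n/p\to\infty$. With higher degree, more moments, and polynomially many observations, the coverage condition can be dropped as well. We know of no earlier polynomial-time estimator with either guarantee over such a class of predictors. In return, our results are asymptotic in $p$, concern most rather than all $\beta$, and give no convergence rate.

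Several ingredients have precedents. Quadratic fitting for dimension reduction goes back to Li (1992). Lifting with a nuclear norm is due to Candès, Strohmer, and Voroninski (2013), and Thrampoulidis and Rawat (2019) applied it to unknown links with normal predictors. Joshi, Koubbi, Misiakiewicz, and Srebro (2025) conditioned on the length of a spherical predictor. Averaging over $\beta$ with two copies of $X$ is the device of Hall and Li (1993). That high-degree components act as noise in a low-degree fit is familiar from Ghorbani, Mei, Misiakiewicz, and Montanari (2021), and Zhu, Davis, Drusvyatskiy, and Fazel (2026) recovered central spaces from kernel fits under a specified predictor distribution. Our main new step is that an entropy bound leaves only a small fraction of the polynomials of a given degree nearly degenerate. Its proof is a volume argument in the spirit of Yomdin (1983).

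Section 2 defines lifted DR at the population level, and Section 3 treats exhaustiveness. Section 4 gives the estimator and the sample size it needs. Section 5 compares it with DR. The Appendix contains the proofs.

## 2. LIFTED DIRECTIONAL REGRESSION

We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm.

Fix $q$ and slices $J_1,\dots,J_m$ of the range of $Y$. Let $\beta$ be a $p\times q$ matrix with independent $\mathrm N(0,1/p)$ entries, independent of $X$, and suppose that

$$P(Y\in J_\ell\mid X,\beta)=f_\ell(\beta^TX),\qquad \ell=1,\dots,m. \tag{1}$$

The *link* $f=(f_1,\dots,f_m)$ is unknown and need only be measurable. The index space $\operatorname{span}(\beta)$ is uniformly distributed among the $q$-dimensional subspaces. We denote the projection onto it by $P_\beta$.

Fix a degree $K\ge2$ and constants $s>2K$, $L$, and $L'$. Our assumptions are as follows.

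**A1.** For every unit vector $v$, $E(v^TX)^2\le L$ and $E|v^TX|^s\le L'$.

**A2.** $X$ has a density $g$ with $E\log g(X)\le Lp$.

The predictor need not be standardized. The class defined by A1 and A2 is closed under arbitrary mixing, because entropy is concave. It contains all mixtures of normal distributions with bounded mean vectors and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. It contains the multivariate $t$ distributions with a fixed number of degrees of freedom above $s$. With adjusted constants, it also contains any vector that satisfies A1, after independent normal noise of fixed variance is added.

Let $N\sim\mathrm N(0,I_q)$, and let $H_k$ be the Hermite tensor of order $k$, so that $H_1(u)=u$ and $H_2(u)=uu^T-I_q$. For $\rho>0$ put

$$C_{k\ell}(\rho)=E[f_\ell(\rho N)H_k(N)]/k!.$$

Fix positive weights $\pi_1,\dots,\pi_m$. For an array $t=(t_{k\ell})$ of symmetric tensors of orders $k=1,\dots,K$, let $M=\sum_\ell t_{1\ell}t_{1\ell}^T/\pi_\ell$ and

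$$\Phi(t)=8\sum_\ell \frac{t_{2\ell}^2}{\pi_\ell}+2M^2+2\operatorname{tr}(M)M+\sum_{k=3}^K\sum_\ell \frac{t_{k\ell}t_{k\ell}^T}{\pi_\ell}. \tag{2}$$

In the last sum, each tensor is unfolded into a matrix whose rows correspond to its first index. With $R=|X|/\sqrt p$, define the $q\times q$ matrices

$$F_0(\rho)=\Phi\{C(\rho)\},\qquad F_0=E\,F_0(R).$$

If $K=2$ and the $\pi_\ell$ are the slice probabilities of the normal model, then $F_0(1)$ is the DR matrix of Li and Wang [2007, eq. (6)] for a standard normal index vector. The weights do not affect its column space.

We now construct from $(X,Y)$ a $p\times p$ matrix that approximates $\beta F_0\beta^T$. Let $0<h<\log2$ and $\rho_j=e^{jh}$. The $j$th *shell* is the event $\rho_j\le R<\rho_{j+1}$, with probability $w_j$. Within it, put $W=X/\rho_j$.

For $\theta=(\theta_0,\dots,\theta_k)$, where $\theta_l$ is a symmetric tensor of order $l$ over $\mathbb R^p$, write

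$$Q_\theta(W)=\sum_{l=0}^k\langle\theta_l,W^{\otimes l}\rangle.$$

Let $\nu(\theta_l)=\|\theta_l\|_*$ if $l=2$, and $\nu(\theta_l)=|\theta_l|$ otherwise. Let $\Theta$ be the set where $\nu(\theta_l)\le D$ for all $l$. Here $D$ is any constant exceeding a number $D_0(K,q)$ specified in the Appendix. For $K=2$ one can take $D=4\sqrt q$.

For each shell $j$, degree $k\le K$, and slice $\ell$, minimize

$$E\big[\{I(Y\in J_\ell)-Q_\theta(W)\}^2\,\big|\,\text{shell }j,\ \beta\big]+h\,\nu(\theta_k)\quad\text{over }\theta\in\Theta. \tag{3}$$

Keep only the leading coefficient $\theta_k$ of a minimizer, and call it $t^{(j)}_{k\ell}$. The lifted DR matrix is

$$F=\sum_jw_j\,\Phi(t^{(j)}).$$

*Theorem 1.* Suppose that (1), A1, and A2 hold, that $p\to\infty$ and $h\to0$, and that $\log(1/h)/\log p\to0$. Then

$$\|F-\beta F_0\beta^T\|\to0\quad\text{in probability},$$

uniformly over all such predictors and all links. In particular, $\|(I_p-P_\beta)F\|\to0$ in probability.

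The last assertion is the counterpart of theorem 1 of Li and Wang (2007), with (a) and (b) removed.

The mechanism is as follows. For fixed $X$, the vector $\beta^TX$ is exactly $\mathrm N(0,R^2I_q)$. Within a shell, the link therefore splits into a polynomial of degree $k$ and a remainder. By A1, the remainder is nearly uncorrelated with all polynomials of degree $k$ in $X$, so (3) finds the right function. Different coefficients may represent nearly the same function. By A2, a random $\beta$ avoids these ambiguities, and the penalty removes them.

Some condition like A2 is needed. Let $X$ equal $(G,0)$ or $(0,G)$ with equal probabilities, where $G\sim\mathrm N(0,2I_{p/2})$. Let $q=1$ and let the link be even. Then A1 holds, but the nearly orthogonal vectors $(b_1,b_2)$ and $(b_1,-b_2)$ are equally likely values of $\beta$ and give the same distribution of the data.

## 3. CONDITIONS FOR EXHAUSTIVE ESTIMATION

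By Theorem 1, the leading $q$ eigenvectors of $F$ recover the whole index space if

$$\liminf_{p\to\infty}\lambda_{\min}(F_0)>0. \tag{4}$$

Consider the normal model in which the slice label $Y^*$ has conditional probabilities $f_\ell(\rho N)$. We say that the link is *covered at* $\rho$ if, for every $a\ne0$, at least one of $E(a^TN\mid Y^*)$ and $E\{(a^TN)^2\mid Y^*\}$ is nondegenerate. This is the condition in theorem 3 of Li and Wang (2007), applied to that model.

We say that the link is *irreducible* if there is no $a\neq0$ such that $f$ agrees almost everywhere with a function that is constant along $a$. If the conditional law of $Y$ given $\beta^TX=u$ is irreducible in this sense, then so is the link for all sufficiently fine dyadic slicings. Indeed, the directions of constancy form decreasing subspaces with trivial intersection. If, in addition, $g$ is positive everywhere, then the index space is the central space.

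*Theorem 2.* Let the link be fixed, and suppose that $X$ satisfies A2 and the second-moment bound in A1.

a. Let $K=2$. Then (4) holds if the link is covered at every $\rho>0$. It also holds if the link is covered at a single $\rho_0>0$ such that $\liminf_p P(|R-\rho_0|<\epsilon)>0$ for every $\epsilon>0$.

b. If the link is irreducible, then there is a degree $K_0$, depending only on the link and on $L$, such that (4) holds for every $K\ge K_0$.

If $R\to1$ in probability, part a asks only that the Li–Wang condition hold for a standard normal predictor. Part b removes that condition altogether.

## 4. ESTIMATION

### 4.1 The Estimator and Its Consistency

Given $\beta$, let $(X_i,Y_i)$, $i=1,\dots,n$, be an iid sample, and let $n_j$ be the number of observations in shell $j$. In each nonempty shell, replace the expectation in (3) by the sample average over that shell. Take any point of $\Theta$ at which the criterion is within $h^2$ of its minimum, and call its leading coefficient $\hat t^{(j)}_{k\ell}$. Put

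$$\widehat F=\sum_j\frac{n_j}{n}\,\Phi(\hat t^{(j)}).$$

Let $\widehat P$ be the projection onto the leading $q$ eigenvectors of $\widehat F$. The computation consists of at most $mKn$ convex programs, each with $O(p^K)$ variables.

*Theorem 3.* Suppose that (1), A1, and A2 hold. Put

$$\omega=\min(p,\ n/p)\ \text{ if }K=2,\qquad \omega=\min\{p,\ n/(p^K\log p)\}\ \text{ if }K\ge3.$$

Suppose that $\omega\to\infty$, $h\to0$, and $\log(1/h)/\log\omega\to0$; for example, take $h=1/\log\omega$. Then

$$\|\widehat F-\beta F_0\beta^T\|\to0\quad\text{in probability},$$

uniformly over all such predictors and all links. If (4) also holds, then $\|\widehat P-P_\beta\|\to0$ in probability.

The probability refers to both $\beta$ and the sample. By Markov's inequality, the conclusions also hold conditionally on $\beta$, outside a set of Gaussian measure tending to 0. This set may depend on the predictor and the link.

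Theorems 2b and 3 together show that, for any fixed irreducible link and any predictor satisfying A1 and A2 with $s$ large enough, most index spaces can be estimated exhaustively in polynomial time.

### 4.2 The Necessary Sample Size

For $K=2$, the requirement $n/p\to\infty$ cannot be weakened. Lower bounds of this order are known for normal models (Lin, Li, Huang, and Liu 2021). For sliced responses, a counting argument gives one for every predictor.

*Theorem 4.* Assume (1), with any predictor and any link. Let $\widetilde P$ be a projection of rank $q$ computed from the $X_i$ and the slice labels. If $p\to\infty$ and $n/p$ stays bounded, then there is an $\epsilon>0$ such that $P(\|\widetilde P-P_\beta\|\le\epsilon)\to0$.

## 5. COMPARISON WITH DIRECTIONAL REGRESSION

The following example shows that Theorem 1 fails for DR itself. Let $p$ be even, let $S=\operatorname{diag}(I_{p/2},-I_{p/2})$, and fix $0<c<a^2<1$. Take $q=m=2$ and

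$$X\sim\tfrac12\mathrm N(0,I_p+aS)+\tfrac12\mathrm N(0,I_p-aS),\qquad f_1(u)=\tfrac12+\tfrac14(\cos u_1+c\cos u_2).$$

*Proposition 1.* In this model, let $P_{\rm DR}$ be the projection onto the two leading eigenvectors of the population DR matrix. Then $\|P_{\rm DR}-P_\beta\|\to1$ in probability. Lifted DR with $K=2$, tuned as in Theorem 3, is consistent whenever $p\to\infty$ and $n/p\to\infty$.

This predictor is standardized and has $R\to1$, and its independent copies are nearly orthogonal. Hence most of its low-dimensional projections are nearly normal (Diaconis and Freedman 1984). That property is often offered in support of (a) and (b), but it does not suffice for DR.

## 6. CONCLUDING REMARKS

For most subspaces in high dimensions, a moment bound and an entropy bound can replace the linearity and constant variance conditions. When two inverse moments cover the link, this is possible at the smallest order of sample size.

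The results have limits. They say nothing about a prescribed $\beta$, such as a sparse one, and they do not replace the $\sqrt n$ theory of DR for fixed $p$. The scale of $X$ on which $\beta$ is generic must be chosen in advance. On that scale, A1 excludes unbounded covariance eigenvalues and A2 excludes discrete predictors. We do not claim that the sample size for $K\ge3$ is optimal.

## APPENDIX: PROOFS

The letter $C$ without subscripts denotes a constant that may depend on $q,m,K,s,L,L',D$, the weights, and the number $b$ introduced below. It does not depend on $p$, $n$, $h$, the link, or the particular predictor. Limits are taken along arbitrary sequences of predictors, links, and shells, which gives the stated uniformity. We use that $\beta^T\beta\to I_q$ in probability, and that the unit ball of $\mathbb R^p$ has volume $\kappa_p\le(2\pi e/p)^{p/2}$.

For a symmetric tensor $A$ of order $k$ over $\mathbb R^q$, let $A^\beta=\beta^{\otimes k}A$. Thus $\langle A^\beta,x^{\otimes k}\rangle=\langle A,(\beta^Tx)^{\otimes k}\rangle$.

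When the slice is fixed we drop the subscript $\ell$. In $L_2$ of the standard normal measure,

$$f(\rho u)=\sum_{l\ge0}\langle C_l(\rho),H_l(u)\rangle,\qquad \sum_l l!\,|C_l(\rho)|^2\le1. \tag{A.1}$$

If $N,N'$ are jointly normal, each standard, with cross-covariance $rI_q$, then Mehler's formula states that

$$E\langle A,H_l(N)\rangle\langle A',H_{l'}(N')\rangle=I(l=l')\,l!\,r^l\langle A,A'\rangle. \tag{A.2}$$

Let $\gamma_d$ be the $\mathrm N(0,I_d)$ density. We have $l!\,C_l(\rho e^x)=\int f(\rho u)H_l(e^{-x}u)\gamma_q(e^{-x}u)e^{-qx}\,du$. Differentiating at $x=0$ and using $0\le f\le1$ gives

$$|C_l(\rho')-C_l(\rho)|\le C|\log(\rho'/\rho)|,\qquad l\le K. \tag{A.3}$$

For $b\ge2$, call shell $j$ *regular* if

$$1/(10b)\le\rho_j\le b,\qquad w_j\ge h^2,\qquad P\{g(X)\le b^p\mid\text{shell }j\}\ge1/2.$$

*Lemma 1.* Let $p\to\infty$ and $h\to0$ with $b$ fixed. Both $P\{R\notin[1/(5b),b]\}$ and the total probability of the irregular shells are at most $C_L/\log b+o(1)$, where $C_L$ depends only on $L$.

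*Proof.* The negative part of $\log\{g(X)/\gamma_p(X)\}$ has mean at most 1. By A2 and $E|X|^2\le Lp$, the positive part has mean at most $C_Lp$. Since $\gamma_p\le1$, Markov's inequality gives $P\{g(X)>b^p\}\le C_L/\log b$. Hence

$$P\{R<1/(5b)\}\le C_L/\log b+(\sqrt{2\pi e}/5)^p,\qquad P(R>b)\le L/b^2.$$

There are at most $C/h$ shells with $1/(10b)\le\rho_j\le b$, so those among them with $w_j<h^2$ have total probability at most $Ch$. The shells that violate the third requirement have total probability at most $2P\{g(X)>b^p\}$. ∎

Write $E_j$ for expectation given shell $j$ and $\beta$. In a regular shell,

$$\sqrt p\le|W|\le2\sqrt p,\qquad \sup_{|v|=1}E_j|v^TW|^{r}\le Ch^{-2}\quad(2\le r\le s). \tag{A.4}$$

Moreover, the law of $W$ dominates a measure of mass at least $1/2$ whose density is at most $b^{2p}h^{-2}$. This is at most $(2b^2)^p$ for large $p$, under the conditions on $h$ in Theorems 1 and 3.

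Fix $k\le K$. Let $\mathcal H$ be the Euclidean space of coefficients $\theta=(\theta_0,\dots,\theta_k)$, and let $\Pi_k$ be the projection onto its last block. Put $\phi(w)=(1,w,\dots,w^{\otimes k})$ and $\Gamma=E_j\{\phi(W)\phi(W)^T\}$, so that $E_jQ_\theta^2=\langle\theta,\Gamma\theta\rangle$.

*Lemma 2.* Suppose that $|W|\le2\sqrt p$ and that the law of $W$ dominates a measure of mass at least $1/2$ with density at most $\Lambda^p$. For each $\epsilon\in(0,1)$ there is a $\delta=\delta(\epsilon,k,\Lambda)>0$ with the following property. If $2^p>4k$, then the projection $\Pi$ onto the eigenvectors of $\Gamma$ with eigenvalues at most $\delta$ satisfies $\operatorname{tr}(\Pi\Pi_k)\le\epsilon p^k$.

*Proof.* Let $\mu$ be the image of the dominated measure under $w\mapsto w/\sqrt p$. It is supported on the ball of radius 2, and

$$\mu(\mathcal E)\le(\sqrt{2\pi e}\,\Lambda)^p\operatorname{vol}(\mathcal E)/\kappa_p$$

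for every measurable set $\mathcal E$.

*Step 1.* Let $\Psi$ be a smooth map from this ball to a Euclidean space, with $|\partial_v\Psi|\le B$ and $|\partial_v^2\Psi|\le B$ for all unit $v$, where $B\ge1$. We claim that for each $a\in(0,1)$ there is an $a'\in(0,1)$, depending only on $a$, $B$, and $\Lambda$, such that

$$\mathcal E=\{x:\ |\Psi(x)|\le a',\ |\nabla\Psi(x)|\ge a\sqrt p\}\quad\text{has}\quad\mu(\mathcal E)\le2^{-p}. \tag{A.5}$$

At $x\in\mathcal E$, the singular values of the Jacobian $\nabla\Psi(x)$ are at most $B$, and their squares sum to at least $a^2p$. Hence at least $\alpha p$ of them are at least $a/2$, where $\alpha=a^2/(2B^2)$. Let $V_x$ be the projection onto the corresponding right singular vectors.

Take $a'=\tau^2$, with $\tau$ so small that $\zeta=6B\tau/a<1$. If $x,x'\in\mathcal E$ and $|x'-x|\le\tau$, then Taylor's formula gives $|\nabla\Psi(x)(x'-x)|\le3B\tau^2$. Therefore $|V_x(x'-x)|\le\zeta\tau$. It follows that $z=x'-x$ lies in the ellipsoid

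$$|V_xz|^2/(\zeta\tau)^2+|z-V_xz|^2/\tau^2\le2,$$

whose volume is at most $(\sqrt2\tau)^p\zeta^{\alpha p}\kappa_p$.

A maximal $\tau$-separated subset of $\mathcal E$ has at most $(5/\tau)^p$ points, and the ellipsoids centered at these points cover $\mathcal E$. Thus $\mu(\mathcal E)\le(30\Lambda\zeta^\alpha)^p$. This proves (A.5) for small $\tau$.

*Step 2.* Define

$$\Psi_0(x)=p^{-k/2}\,\Pi\phi(\sqrt p\,x),\qquad \Psi_i=p^{-i/2}\nabla^i\Psi_0,$$

where $\nabla^i$ is the array of all $p^i$ partial derivatives of order $i$. The blocks of $p^{-k/2}\phi(\sqrt p\,x)$ are $p^{(l-k)/2}x^{\otimes l}$. All their derivatives along unit vectors are bounded on the ball by a constant depending only on $k$. Hence each $\Psi_i$ satisfies the hypothesis of Step 1 with $B=B(k)$, whatever $\delta$ is. Also $|\nabla\Psi_i|=\sqrt p\,|\Psi_{i+1}|$.

Set $a_k=\sqrt\epsilon$. For $i=k-1,\dots,0$, let $a_i$ be the number $a'$ that Step 1 gives for $a=a_{i+1}$. Choose $\delta=a_0^2/\{4(k+1)\}$. Since $\dim\mathcal H\le(k+1)p^k$,

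$$E|\Psi_0(W/\sqrt p)|^2=p^{-k}\operatorname{tr}(\Pi\Gamma)\le a_0^2/4.$$

Thus $\mu(|\Psi_0|\le a_0)\ge1/4>k2^{-p}$. Some point of this set lies outside all $k$ sets (A.5) associated with $\Psi_0,\dots,\Psi_{k-1}$. At that point, $|\Psi_i|\le a_i$ successively for $i=1,\dots,k$.

Finally, $\Psi_k$ is constant. Its entries are $k!\,p^{-k/2}$ times the images under $\Pi$ of the symmetrized coordinate tensors of order $k$. Hence $|\Psi_k|^2=(k!)^2p^{-k}\operatorname{tr}(\Pi\Pi_k)$, and the lemma follows. ∎

Now fix a shell and a slice, and write $\rho=\rho_j$ and $y=I(Y\in J_\ell)$. Expand

$$\sum_{l\le k}\langle C_l(\rho),H_l(u)\rangle=\sum_{l\le k}\langle c_l,u^{\otimes l}\rangle,$$

so that $c_k=C_k(\rho)$. Put $\theta^*=(c_0,c_1^\beta,\dots,c_k^\beta)$. By (A.1), there is a number $D_0(K,q)$ such that $\nu(\theta_l^*)\le D_0$ for all $l\le k\le K$ whenever $\|\beta\|\le2$. Thus $\theta^*\in\Theta$ with probability tending to 1. Let $\mathcal L(\theta)=E_j(y-Q_\theta)^2$.

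*Lemma 3.* Under the assumptions of Theorem 1, suppose that the shell is regular and that a random $\theta\in\Theta$ satisfies

$$\mathcal L(\theta)+h\nu(\theta_k)\le\mathcal L(\theta^*)+h\nu(\theta_k^*)+o_P(h). \tag{A.6}$$

Then $|\theta_k-C_k(\rho)^\beta|\to0$ in probability.

*Proof.* Put $\Delta=\theta-\theta^*$. Then $|\Delta|\le C$ when $\|\beta\|\le2$.

*Step 1.* Let $U=\beta^TX/R$, which is standard normal given $X$. Write $f(\beta^TX)-Q_{\theta^*}(W)=e_1+e_2$, where

$$e_1=\sum_{l>k}\langle C_l(R),H_l(U)\rangle,\qquad e_2=\sum_{l\le k}\big\{\langle C_l(R),H_l(U)\rangle-\langle C_l(\rho),H_l(RU/\rho)\rangle\big\}.$$

Since $1\le R/\rho\le e^h$, (A.1) and (A.3) give $E(E_je_2^2)\le Ch^2$.

Let $W'$ be an independent copy of $W$ in the shell, let $e_1'$ be the corresponding remainder with the same $\beta$, and let $r=W^TW'/(|W||W'|)$. By (A.1), (A.2), and the Cauchy–Schwarz inequality, the mean of $e_1e_1'$ over $\beta$ is at most $|r|^{k+1}$ in absolute value. Also $|\langle\phi(W),\phi(W')\rangle|\le C(1+p^k|r|^k)$.

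Conditioning on $W'$ and using (A.4) gives $E|r|^d\le Ch^{-2}p^{-d/2}$ for $2\le d\le s$. Let $\eta=\min(1,s-2K)$. Since $|r|\le1$,

$$E\,\big|E_j\{e_1\phi(W)\}\big|^2\le C\,E\big(r^2+p^k|r|^{2k+\eta}\big)\le Ch^{-2}p^{-\eta/2}.$$

Consequently $|E_j(e_1\phi)|=o_P(h)$. Now

$$\mathcal L(\theta)-\mathcal L(\theta^*)=E_jQ_\Delta^2-2E_j\{(e_1+e_2)Q_\Delta\}\ge\tfrac12\langle\Delta,\Gamma\Delta\rangle-2E_je_2^2-2|E_j(e_1\phi)|\,|\Delta|.$$

Combining this with (A.6) gives

$$\langle\Delta,\Gamma\Delta\rangle=O_P(h),\qquad \nu(\theta_k)\le\nu(\theta_k^*)+o_P(1). \tag{A.7}$$

*Step 2.* Fix $\epsilon$, and take $\delta$ and $\Pi$ from Lemma 2. They do not depend on $\beta$. Let $A$ be a symmetric tensor of order $k$ over $\mathbb R^q$ with $|A|=1$, and regard $A^\beta$ as an element of the last block of $\mathcal H$.

Write $A^\beta=T_1+T_2$, where $T_1$ retains the entries whose $k$ indices are distinct. Every entry has second moment at most $Cp^{-k}$, and $T_2$ has at most $k^2p^{k-1}$ nonzero entries. Hence $E|T_2|^2\le C/p$.

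The rows of $\beta$ are independent and centered. So the entries of $T_1$ with increasing indices are uncorrelated, each with mean 0 and variance $p^{-k}$. It follows that $E\langle T_1,\psi\rangle^2\le k!\,p^{-k}|\Pi_k\psi|^2$ for every $\psi\in\mathcal H$. Summing over an orthonormal basis of the range of $\Pi$ gives

$$E|\Pi A^\beta|^2\le C(\epsilon+1/p).$$

Splitting $\Delta$ according to $\Pi$, we have

$$|\langle A^\beta,\Delta\rangle|\le|A^\beta|\,\delta^{-1/2}\langle\Delta,\Gamma\Delta\rangle^{1/2}+|\Pi A^\beta|\,|\Delta|.$$

The first term is $o_P(1)$ by (A.7). Since $\epsilon$ is arbitrary, $\langle A^\beta,\Delta\rangle=o_P(1)$. Letting $A$ run through a basis gives $(\beta^T)^{\otimes k}\Delta_k=o_P(1)$, and therefore

$$|P_\beta^{\otimes k}\Delta_k|=o_P(1). \tag{A.8}$$

*Step 3.* If $k\ne2$, then (A.7) and (A.8) give

$$|\Delta_k|^2=|\theta_k|^2-|\theta_k^*|^2-2\langle\theta_k^*,P_\beta^{\otimes k}\Delta_k\rangle\le o_P(1).$$

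Let $k=2$. Divide $\theta_2$ into four blocks $Z_{ii'}$ according to $P_\beta$ and $I_p-P_\beta$, with $Z_{11}=P_\beta\theta_2P_\beta$. The squared operator norm of a block matrix is at most the sum of the squared operator norms of its blocks. By duality,

$$\sum_{i,i'}\|Z_{ii'}\|_*^2\le\|\theta_2\|_*^2,$$

an inequality of Bhatia and Kittaneh (1990). The matrix $Z_{11}-\theta_2^*$ has rank at most $q$, so (A.8) gives $\|Z_{11}-\theta_2^*\|_*=o_P(1)$. By (A.7), the other three blocks tend to 0 in nuclear norm. ∎

### Proof of Theorem 1

Let $d_j=\sum_{k,\ell}|t^{(j)}_{k\ell}-C_{k\ell}(\rho_j)^\beta|$. On the event $\|\beta\|\le2$, we have $d_j\le C_0$ for every shell, where $C_0$ denotes a constant that does not depend on $b$.

The map $\Phi$ is a sum of finitely many products. It is therefore Lipschitz on bounded sets, from the Euclidean norm to the operator norm, with a constant free of $p$. Moreover, $\Phi\{C(\rho)^\beta\}$ differs from $\beta F_0(\rho)\beta^T$ only through inner factors $\beta^T\beta$. Using (A.3), we obtain on the same event

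$$\|F-\beta F_0\beta^T\|\le C_0\Big(\sum_jw_jd_j+\|\beta^T\beta-I_q\|+h\Big). \tag{A.9}$$

A minimizer of (3) satisfies (A.6). By Lemma 3 and boundedness, $E\{d_jI(\|\beta\|\le2)\}\to0$ uniformly over the regular shells. By Lemma 1, the other shells contribute at most $C_0C_L/\log b+o(1)$ to the sum. Let $p\to\infty$ and then $b\to\infty$. ∎

### Proof of Theorem 2

All terms of (2) are positive semidefinite. Hence $F_0(\rho)a=0$ if and only if contracting $a$ with $C_{k\ell}(\rho)$ gives 0 for all $1\le k\le K$ and all $\ell$. The matrix $F_0(\rho)$ is continuous in $\rho$ by (A.3), and it increases with $K$. By Lemma 1, there is a compact interval $\mathcal R\subset(0,\infty)$, depending only on $L$, such that $P(R\in\mathcal R)\ge1/2$ for large $p$.

For part a, suppose that $F_0(\rho)a=0$. Then $E\{a^TN\,f_\ell(\rho N)\}=0$ and $E[\{(a^TN)^2-|a|^2\}f_\ell(\rho N)]=0$ for every $\ell$. Both conditional moments are then degenerate. So coverage at $\rho$ makes $F_0(\rho)$ nonsingular. By continuity, its smallest eigenvalue is bounded below on $\mathcal R$ in the first case and near $\rho_0$ in the second. This gives (4).

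For part b, fix $\rho$, and suppose that $a$ belongs to the null space of $F_0(\rho)$ for every $K$. The derivative of $\langle C_{k\ell},H_k(u)\rangle$ along $a$ is $k\langle C_{k\ell}a,H_{k-1}(u)\rangle=0$. By (A.1), every $f_\ell$ then agrees almost everywhere with a function constant along $a$, so $a=0$. The null spaces decrease with $K$, and hence they are trivial from some degree on. By continuity and compactness, one degree $K_0$ makes $F_0(\rho)$ uniformly positive definite on $\mathcal R$. ∎

### Proof of Theorem 3

We use two published bounds.

* Tikhomirov (2018, cor. 2). Let $V_1,\dots,V_n$ be iid, centered, and isotropic in $\mathbb R^p$, with $n\ge2p$ and $\sup_{|v|=1}E|v^TV|^s\le B$ for some $s>4$. With probability at least $1-1/p$,
$$\Big\|n^{-1}\sum_iV_iV_i^T-I_p\Big\|\le C_s\big(n^{-1}\max_i|V_i|^2+B^{2/s}\sqrt{p/n}\big).$$

* The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, prop. 6.8). If the $\xi_i$ are independent symmetric random elements of a normed space and $P(\|\sum\xi_i\|>x)\le1/24$, then $E\|\sum\xi_i\|\le6E\max_i\|\xi_i\|+6x$.

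Condition on the shell labels of the observations, which are independent of $\beta$. Consider a regular shell with $n_j\ge nh^2$. Given $\beta$, its observations are iid from the shell distribution. Write $E_n$ for their average, $\mathcal L_n(\theta)=E_n(y-Q_\theta)^2$, and $\hat\theta$ for the fitted coefficient.

We verify (A.6) for $\hat\theta$. Note that $h^{-C}\omega^{-c}=o(h)$ for all fixed $C,c>0$. Given $X$, the variable $Q_{\theta^*}(W)$ is a polynomial with bounded coefficients in a standard normal vector. Hence $y-Q_{\theta^*}$ has a bounded fourth moment, and $\mathcal L_n(\theta^*)-\mathcal L(\theta^*)=O_P(n_j^{-1/2})=o_P(h)$. It therefore suffices to show that

$$\mathcal L(\hat\theta)\le\mathcal L_n(\hat\theta)+o_P(h). \tag{A.10}$$

*Case $k\le2$.* Let the $\varepsilon_i$ be independent random signs. We first show that

$$E\|E_n(\varepsilon WW^T)\|\le Ch^{-C}\sqrt{p/n}. \tag{A.11}$$

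Let $\chi$ be either the constant 1 or $(1+\varepsilon)/2$. Let $\sigma$ be a further random sign and $G$ a vector of $p$ random signs, all independent. The vectors $V_\pm=\sigma\chi W\pm G$ are centered and satisfy $|V_\pm|^2\le9p$. By (A.4), their covariance matrix lies between $I_p$ and $Ch^{-2}I_p$, and their unit linear combinations have $s$th moments at most $Ch^{-2}$.

Apply Tikhomirov's bound to the standardized $V_\pm$ and to $G$, noting that $n_j\ge2p$ for large $\omega$. Since

$$2\chi WW^T=V_+V_+^T+V_-V_-^T-2GG^T,$$

we obtain $\|(E_n-E_j)(\chi WW^T)\|\le Ch^{-C}\sqrt{p/n}$ with probability at least $1-3/p$. Combining the two choices of $\chi$ bounds $\|E_n(\varepsilon WW^T)\|$ in the same way, with probability at least $1-6/p$. Each summand has norm at most $4p/n_j$, so the Hoffmann-Jørgensen inequality gives (A.11).

We also have $E|E_n(\varepsilon W)|\le2\sqrt{p/n_j}$. By duality of the nuclear and operator norms,

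$$E\sup_{\theta\in\Theta}|E_n(\varepsilon Q_\theta)|\le Ch^{-C}\sqrt{p/n}.$$

The function $\psi_\tau(z)=\min(z^2,\tau^2)$ is $2\tau$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, thm. 4.12) give, for $\tau\ge1$,

$$E\sup_{\theta\in\Theta}|(E_n-E_j)\psi_\tau(y-Q_\theta)|\le C\tau h^{-C}\sqrt{p/n}.$$

By the spectral decomposition of $\theta_2$, Minkowski's inequality, and (A.4), we have $E_j|y-Q_\theta|^{s/2}\le Ch^{-C}$ on $\Theta$. Hence

$$\mathcal L(\theta)\le E_j\psi_\tau(y-Q_\theta)+Ch^{-C}\tau^{2-s/2}.$$

Since $\psi_\tau(z)\le z^2$ and $s>4$, the choice $\tau=(n/p)^{1/4}$ proves (A.10).

*Case $k\ge3$.* The vector $\tilde\phi=(\Gamma+I)^{-1/2}\phi(W)$ has $|\tilde\phi|^2\le Cp^k$ and $\|E_j\tilde\phi\tilde\phi^T\|\le1$. Put $x=p^k\log p/n_j$. The matrix Bernstein inequality (Tropp 2015, thm. 6.1.1) gives

$$E\|(E_n-E_j)\tilde\phi\tilde\phi^T\|\le C(\sqrt x+x)=o(h).$$

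Thus, uniformly on $\Theta$,

$$|E_nQ_\theta^2-E_jQ_\theta^2|\le o_P(h)\,(E_jQ_\theta^2+C).$$

Comparison with $\theta=0$ shows that $E_nQ_{\hat\theta}^2\le C$. Hence $E_jQ_{\hat\theta}^2=O_P(1)$, and the last difference is $o_P(h)$ at $\hat\theta$. A variance calculation gives $|(E_n-E_j)(y\phi)|=O_P(\sqrt{p^k/n_j})=o_P(h)$, and likewise for $y^2$. Expanding the square proves (A.10).

*Conclusion.* Lemma 3 now applies to every regular shell with $n_j\ge nh^2$. There are at most $C/h$ regular shells, so those with $n_j<nh^2$ have total weight $\sum n_j/n\le Ch$. The expected weight of the irregular shells is bounded by Lemma 1.

Inequality (A.9) holds for $\widehat F$, with weights $n_j/n$ and one extra term $\|n^{-1}\sum_iF_0(R_i)-F_0\|$. This term tends to 0 because the $F_0(R_i)$ are iid bounded $q\times q$ matrices. The first assertion follows as in Theorem 1.

Under (4), the matrix $\beta F_0\beta^T$ has column space $\operatorname{span}(\beta)$, and its $q$th eigenvalue is bounded away from 0 with probability tending to 1. The second assertion then follows from the Davis–Kahan theorem. ∎

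### Proof of Theorem 4

Condition on the $X_i$ and on any auxiliary randomization. Then $\widetilde P$ takes its value in a list of at most $m^n$ projections that does not depend on $\beta$.

Let $\beta_1$ be the first column of $\beta$. If $\|\widetilde P-P_\beta\|\le\epsilon$ and $|\beta_1|\le2$, then $|(I_p-\widetilde P)\beta_1|\le2\epsilon$. For a fixed projection of rank $q\le p/2$, bounding the normal density by its maximum shows that this event has probability at most $(5\epsilon)^{p-q}$. Hence

$$P(\|\widetilde P-P_\beta\|\le\epsilon)\le P(|\beta_1|>2)+m^n(5\epsilon)^{p-q}.$$

If $n/p$ is bounded, the right side tends to 0 for small $\epsilon$. ∎

### Proof of Proposition 1

The predictor is standardized and symmetric, and the link is even. The first inverse moments therefore vanish, and the DR matrix is a positive multiple of $V^2$, where $V=E\{(XX^T-I_p)f_1(\beta^TX)\mid\beta\}$.

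If $X\sim\mathrm N(0,\Sigma)$, then

$$E\{XX^T\cos(v^TX)\}=e^{-v^T\Sigma v/2}(\Sigma-\Sigma vv^T\Sigma).$$

The vectors $\beta_1,\beta_2,S\beta_1,S\beta_2$ are asymptotically orthonormal. Averaging over $\Sigma=I_p\pm aS$ gives, in operator norm,

$$-4e^{1/2}V=\beta_1\beta_1^T+a^2S\beta_1\beta_1^TS+c\,\beta_2\beta_2^T+ca^2S\beta_2\beta_2^TS+o_P(1).$$

Since $c<a^2$, the two leading eigenvectors asymptotically span $\beta_1$ and $S\beta_1$. Hence $|P_{\rm DR}\beta_2|\to0$, which proves the first assertion.

For the second, A1 and A2 hold, and $C_{21}(\rho)=-\tfrac18\rho^2e^{-\rho^2/2}\operatorname{diag}(1,c)$ is positive or negative definite for every $\rho>0$. The link is therefore covered at every $\rho$, and Theorems 2a and 3 apply. ∎
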